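# Queueing with neighbours on finite and infinite graphs: fixation and its time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the growth process of Shcherbakov and Volkov, in which each particle goes to a site whose neighbourhood holds the fewest particles, ties being broken uniformly. They found its limits on a finite cycle. We prove that on every undirected graph of bounded degree, including infinite graphs (where the process is run in rounds), every site fixates almost surely, and we describe the limit. The number of changes at a site obeys an exponential bound that depends only on the maximal degree. For the empty initial configuration we also study the time to fixation. On a cycle of length $M\to\infty$, the number of particles needed, divided by $M^3$, has a Fréchet limit law. The fixation time of one site has a tail of order $n^{-1/2}$ on $\mathbb Z$, whereas on $\mathbb Z^d$, $d\ge3$, the tail is at least a negative power of $\log n$.

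**Keywords** cooperative sequential adsorption, interacting particle systems, fixation, queueing

**AMS subject classification** Primary 60K35; Secondary 60J10, 60G70

## 1 Introduction

Let $G$ be a simple undirected graph with a finite or countable set of sites $V$ and with all degrees at most $\Delta$, where $1\le\Delta<\infty$. Let $U_i$ consist of $i$ and its neighbours. In a configuration $\xi\in\mathbb Z_+^V$ the *potential* of site $i$ is $u_i=\sum_{j\in U_i}\xi_j$. When $G$ is finite, the growth process $\xi(t)$, $t\in\mathbb Z_+$, adds one particle at each step, at a site chosen uniformly among those of minimal potential. If $u_i$ is read as a queue length, each arrival lengthens a shortest queue and all the queues next to it.

The process has an equivalent description which also makes sense on infinite graphs. Take independent *labels* $\ell_i(n)$, $i\in V$, $n\ge0$, uniform on $[0,1]$. Set $X(0)=\xi(0)$ and
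$$
v_i(n)=\sum_{j\in U_i}X_j(n)-n,\qquad Z_n=\{i:\ v_i(n)=0\}.
$$
In *round* $n$ we add one particle at each site of a set $I_n$, obtaining $X(n+1)$. Here $i\in I_n$ if and only if $i\in Z_n$ and no neighbour $j$ with $\ell_j(n)<\ell_i(n)$ belongs to $I_n$.

This is the usual construction of random sequential adsorption on $Z_n$; see Penrose and Sudbury (2005). The recursion terminates almost surely, because the expected number of $k$-step paths from $i$ with decreasing labels is at most $\Delta^k/(k+1)!$. The set $I_n$ is a maximal independent subset of $Z_n$, so
$$
v_i(n+1)=v_i(n)+|U_i\cap I_n|-1\ \ge\ 0. \tag{1.1}
$$
For finite $G$, let $t_n$ be the first time at which all potentials are at least $n$. Adding the particles of each round in order of their labels produces the growth process, with $X(n)=\xi(t_n)$.

The model comes from Shcherbakov and Volkov (2010a), cited below as [SV]. Their Theorem 2.2 shows that on a cycle $\xi(t)/t$ converges almost surely, and lists the possible limits. It gives no estimate of the time needed to reach them.

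The model is the limit $\beta\to0$ of the process with allocation weights $\beta^{u_i}$ studied in Shcherbakov and Volkov (2010b). For attractive interaction, $\beta>1$, Menshikov and Shcherbakov (2020) proved localisation on a single clique of any finite connected graph. The survey of Shcherbakov (2023, Section 3.2) presents repulsive interaction as largely open, and reports the results of [SV] on cycles for the present model. Related attractors occur in the neural network models of Karpelevich, Malyshev and Rybko (1995) and Malyshev and Turova (1997).

Our aim is to extend Theorem 2.2 of [SV] to all graphs of bounded degree, with bounds independent of the volume, and to study how long fixation takes. From [SV] we take the process $v$ and two observations: an isolated zero of $v$ persists, and a coordinate with no drift returns to zero. Trapping with a probability bounded away from zero is also the scheme of Menshikov and Shcherbakov (2020). The proof in [SV] examines one-dimensional patterns and counts them over the whole cycle. We use instead a decreasing sequence of subsets of a single neighbourhood, so that the rest of the graph plays no role.

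## 2 Results

Components of a set of sites are always those of the induced subgraph. Call $S\subseteq V$ *stable* if its components $K$ are cliques and every $w\notin S$ either is adjacent to all the sites of some component, or satisfies
$$
\mu(w):=\sum_K\frac{|K\cap U_w|}{|K|}>1 .
$$
Let $N_i$ be the number of $n$ for which exactly one of $Z_n$, $Z_{n+1}$ contains $i$.

**Theorem 2.1.** *Suppose that $G$ is finite or infinite, with degrees at most $\Delta$, and that the initial configuration is arbitrary. Put $\varepsilon=\binom{2\Delta+2}{2}^{-\Delta}$.*

*(a) For all $i\in V$ and integers $k\ge0$,*
$$
\mathbb P(N_i>2k\Delta+1)\le(1-\varepsilon)^k .
$$
*In particular, with probability 1 the sets $Z_n$ converge sitewise to a set $Z_\infty$.*

*(b) With probability 1, $Z_\infty$ is stable, each site outside $Z_\infty$ receives finitely many particles, and $X_i(n)/n\to1/|K|$ for each site $i$ of each component $K$ of $Z_\infty$.*

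*(c) Let $G$ be finite, and let $\nu$ be the number of components of $Z_\infty$. Then almost surely $\xi_i(t)/t$ tends to $1/(\nu|K|)$ on each component $K$, and to $0$ elsewhere. A set $S$ has $\mathbb P(Z_\infty=S)>0$ for some initial configuration if and only if $S$ is stable and is the set of sites of minimal potential in some configuration.*

On a cycle, part (c) gives the limits listed in [SV]. They ask for the number of these limits for general $M$. In the Appendix we compute it when all initial configurations are allowed.

The *fixation time* $\tau_i$ is the least $n$ such that $Z_m$ and $Z_\infty$ agree at $i$ for all $m\ge n$. For finite $G$ put $\tau=\max_i\tau_i$, and let $T=t_\tau$ be the number of particles added before fixation.

**Theorem 2.2.** *Suppose that the initial configuration is empty.*

*(a) There are absolute constants $c,C>0$ such that, on $\mathbb Z$ and on every cycle with at least $20$ sites,*
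$$
cn^{-1/2}\le\mathbb P(\tau_i>n)\le Cn^{-1/2}\qquad\text{for all } i \text{ and all } n\ge1 .
$$

*(b) Let $\rho$ be the probability that $0\notin Z_\infty$ on $\mathbb Z$. There is a constant $\kappa\in(0,\infty)$ such that, on the cycle with $M\to\infty$ sites, $\nu/M\to\rho$ in probability and*
$$
\mathbb P(T\le xM^3)\to\exp(-\kappa/\sqrt x),\qquad x>0 .
$$

**Theorem 2.3.** *Suppose that the initial configuration is empty and $d\ge3$. There are $c,C>0$, depending only on $d$, such that on $\mathbb Z^d$*
$$
\mathbb P(\tau_0>n)\ge(\log n)^{-C},\qquad n\ge3,
$$
*and on the torus $(\mathbb Z/M\mathbb Z)^d$ we have $\mathbb P(\tau>\exp(M^c))\to1$ as $M\to\infty$.*

Thus a site changes only a few times, but the changes may be very far apart. In one dimension a long wait is typically one excursion of a symmetric random walk. For $d\ge3$ such excursions can trigger one another, each lasting about the square of the time elapsed before it. Consequently $\tau_0$ has no finite moment of positive order, and no polynomial bound on the tail of $\tau_i$ holds in the generality of Theorem 2.1.

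Theorem 2.3 gives lower bounds only. We prove no matching upper bound, and no rate on $\mathbb Z^2$.

Below, $c$ and $C$ are positive constants which may change from line to line, and $\mathcal F_n$ is generated by the labels of the rounds before round $n$.

## 3 Graphs of bounded degree

Write $D_p(n)=U_p\cap Z_n$.

**Proposition 3.1.**

*(i) If $p\in I_n$, then $p\in D_p(n+1)\subseteq D_p(n)$.*

*(ii) If a component $K$ of $Z_n$ is a clique, then $K\cap I_n$ consists of the site of $K$ with the least label, and $K\subseteq Z_{n+1}$.*

*(iii) An isolated site of $Z_n$ is an isolated site of $Z_m$ for all $m\ge n$.*

*Proof.* If $p\in I_n$, then $|U_p\cap I_n|=1$ and $|U_q\cap I_n|\ge1$ for all $q\in U_p$. So (i) follows from (1.1). In (ii), the first claim follows from the definition of $I_n$. It gives $|U_q\cap I_n|=1$ for all $q\in K$, and hence the second claim. Part (iii) follows from (i) and (ii) by induction. ∎

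Call $i$ *unsettled* in round $n$ if $i\in Z_n$ and its component in $Z_n$ is not a clique. Let $B_i$ be the number of such rounds.

**Proposition 3.2.** $\mathbb P(B_i>k\Delta)\le(1-\varepsilon)^k$ *for all integers $k\ge0$.*

*Proof.* We show that, from any state of the Markov chain $v$ with $i\in Z_0$,
$$
\mathbb P(B_i\le\Delta)\ge\varepsilon. \tag{3.1}
$$
The proposition then follows from the strong Markov property, applied at the $(k\Delta+1)$-th round in which $i$ is unsettled, for $k=0,1,\dots$.

We construct $\mathcal F_n$-measurable sites $p_n\in Z_n$ such that the sets $D_n=D_{p_n}(n)$ satisfy
$$
U_i\supseteq D_0\supseteq D_1\supseteq\cdots .
$$
In some rounds we make a trial, and the construction stops if a trial fails. All choices are made by a fixed rule.

At the start of round $n$ we have a candidate $p\in Z_n$; for $n=0$ it is $i$. Among the sites $q\in Z_n$ with $D_q(n)\subseteq D_p(n)$, let $p_n$ be one which minimises $|D_q(n)|$. There are two cases.

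*Case 1: no site of $D_n$ has a neighbour in $Z_n\setminus D_n$.* Then $D_q(n)\subseteq D_n$ for every $q\in D_n$, and minimality forces equality. Hence $D_n$ is a clique and a component of $Z_n$.

Since $p_n\in U_i$, either $i\notin Z_n$ or $i\in D_n$. So $i$ is not unsettled in this round. We make no trial, and take the site of $D_n\cap I_n$ as the next candidate. By Proposition 3.1(i), $D_{n+1}\subseteq D_n$.

*Case 2: some $q\in D_n$ has a neighbour $r\in Z_n\setminus D_n$.* Then $r\notin U_{p_n}$ and $q\ne p_n$. We make a trial, which succeeds if $p_n$ and $r$ carry the two least labels of $U_{p_n}\cup U_r$ in round $n$. Given $\mathcal F_n$, this has probability at least $\binom{2\Delta+2}{2}^{-1}$.

On success, both $p_n$ and $r$ belong to $I_n$, so $v_q(n+1)\ge1$. We keep $p_n$ as the next candidate, and obtain $D_{n+1}\subseteq D_n\setminus\{q\}$.

Now $|D_0|\le\Delta+1$, a trial requires $|D_n|\ge2$, and every success removes a site. So there are at most $\Delta$ trials, and with probability at least $\varepsilon$ none of them fails. On that event the construction continues for ever, and all but at most $\Delta$ rounds fall under Case 1. This proves (3.1). ∎

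*Proof of Theorem 2.1.* (a) By Proposition 3.1(ii), a site can leave the zero set only in a round in which it is unsettled. Hence $N_i\le2B_i+1$, and Proposition 3.2 applies.

(b) A site outside $Z_\infty$ is eventually outside $I_n$. Let $i\in Z_\infty$. For large $n$ it is not unsettled, so its component in $Z_n$ is the clique $D_i(n)$. This eventually equals $K=U_i\cap Z_\infty$. Thus $K$ is a component of $Z_n$ for all large $n$, and also of $Z_\infty$.

Proposition 3.1(ii) and the strong law, applied to the labels of each of the countably many cliques of $G$, now give $X_i(n)/n\to1/|K|$.

Let $w\notin Z_\infty$, and let $\mathcal K$ be the family of components of $Z_\infty$ which meet $U_w$. For all large $n$,
$$
v_w(n+1)-v_w(n)=\#\{K\in\mathcal K:\ \text{the least label of $K$ in round $n$ lies in }U_w\}-1. \tag{3.2}
$$
There are finitely many possibilities for $\mathcal K$. For each fixed one, the right-hand sides are bounded i.i.d. variables with mean $\mu(w)-1$.

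Suppose that no $K\in\mathcal K$ lies inside $U_w$ and that $\mu(w)\le1$. Then these variables have non-positive mean and equal $-1$ with positive probability. Their partial sums are therefore almost surely unbounded below, which is incompatible with $v_w\ge0$. So $Z_\infty$ is stable.

(c) The empty set is not stable, so $\nu\ge1$. By (b), $t_n/n\to\nu$. Since $t_{n+1}-t_n\le|V|$, the limit of $\xi(t)/t$ follows. The conditions on $S$ are necessary by (b) and because $Z_n=Z_\infty$ for large $n$.

Conversely, let $S$ be stable, and take a configuration whose sites of minimal potential form $S$. Let $L$ be a multiple of $(\Delta+1)!$, and add $L/|K|$ particles at each site of each component $K$ of $S$. Potentials rise by $L$ on $S$, and by $L\mu(w)\ge L$ at $w\notin S$. Start from this configuration. In the first non-empty round, $Z_n=S$ and $v_w(n)\ge1+L(\mu(w)-1)$ for $w\notin S$.

The zero set remains $S$, and (3.2) holds, until some $v_w$ with $w\notin S$ reaches $0$. If $w$ is adjacent to a whole component, its increments are non-negative. Otherwise $\mu(w)>1$, and the probability that its random walk ever reaches $0$ tends to $0$ as $L\to\infty$. Hence $\mathbb P(Z_\infty=S)>0$ for large $L$. ∎

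## 4 One-dimensional lattices

In this section $G$ is $\mathbb Z$ or a cycle with $M\ge20$ sites, and $X(0)=0$. We call a site outside $Z_n$ a *wall*, and a two-site component of $Z_n$ a *pair*. The first statement is already observed in [SV].

**Proposition 4.1.** *No two walls are ever adjacent.*

*Proof.* Suppose that this holds at time $n$, but that $i$ and $i+1$ are walls at time $n+1$. One of them, say $i$, lies in $Z_n$. By (1.1), $|U_i\cap I_n|=2$. Hence $i+1\in I_n\subseteq Z_{n+1}$, a contradiction. ∎

Call a site *frozen* at time $n$ if it is an isolated site of $Z_n$ or is adjacent to one, and *live* otherwise. By Proposition 3.1(iii), frozen sites stay frozen and have fixated. A frozen neighbour of a live site is a wall for ever.

The components of the live set at time $1$ will be called *blocks*. The *word* of a block is the sequence $s$ of its values $v_i(1)\in\{0,1\}$, and $|s|$ is its length. If the whole cycle is one block, its word is cyclic. Given $\mathcal F_1$, the blocks evolve independently, with laws determined by their words.

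Suppose that in round $0$ the labels at $j$ and $j\pm2$ are below $1/2$, and those at $j\pm1$ and $j\pm3$ are above $1/2$. Then $j$ is isolated in $Z_1$. Considering disjoint intervals of seven sites, we get, uniformly in $M$,
$$
\mathbb P(i\text{ lies in a block of length at least }L)\le Ce^{-cL}. \tag{4.1}
$$

Let $p_n(s)$ be the probability that a block with word $s$ needs more than $n$ further rounds for all its sites to fixate.

We also need the random walk $S_n$ started at $0$ with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. By reflection, for integers $h\ge0$,
$$
q_n(h):=\mathbb P\Big(\min_{m\le n}S_m>-h\Big)=\mathbb P(-h<S_n\le h).
$$
Since $\mathbb P(S_n=k)=4^{-n}\binom{2n}{n+k}$, we have
$$
\sqrt n\,q_n(h)\le\frac{2h}{\sqrt\pi},\qquad\lim_{n\to\infty}\sqrt n\,q_n(h)=\frac{2h}{\sqrt\pi}. \tag{4.2}
$$

**Proposition 4.2.** *For every possible word $s$ we have $p_n(s)\le C|s|^2n^{-1/2}$ for $n\ge1$, and the limit $\lambda(s)=\lim_n\sqrt n\,p_n(s)$ exists.*

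*Proof.* Put $L=|s|$ and restart the clock at $0$. Let $y(n)$ equal $v(n)$ at the sites of the block which are still live, and $0$ at its other sites. Put $h_n=\|y(n)\|_1$, so that $h_0\le L$.

Call a round *irregular* if some site of the block is unsettled in it. By Proposition 3.2, the number $B$ of irregular rounds satisfies $\mathbb EB\le CL$. In any round, each coordinate of $y$ rises by at most $1$.

In a regular round let $f$ be the number of live walls of the block. By Proposition 4.1, each of them lies between two pairs. No site freezes in such a round, because no zero is lost and any new zero is adjacent to old ones.

By Proposition 3.1(ii), the increment $\eta$ of $y$ in a regular round vanishes off the live walls. At each live wall $w$ it has the law of $S_1$. Moreover $\mathbb E\eta_w\eta_{w'}\le0$ for $w\ne w'$, since two walls can touch the same pair only at opposite ends.

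After a regular round with $f=0$ the zero set of the block never changes. In any other round that set is not stable, so by Theorem 2.1 the block has not yet fixated. Its fixation time is therefore
$$
B+W_1+W_2,
$$
where $W_1$ and $W_2$ count the regular rounds with $f=1$ and with $f\ge2$ respectively.

*Rounds with $f\ge2$.* In a regular round with $f\ge1$, put $z=y+\eta$ and $e=y/\|y\|_2$. Since $0\le z\le2y$, we have $\|z\|_2+\langle z,e\rangle\le4h_n$. Hence
$$
\|z\|_2-\langle z,e\rangle\ \ge\ \frac{\|z\|_2^2-\langle z,e\rangle^2}{4h_n}=\frac{\|\eta\|_2^2-\langle\eta,e\rangle^2}{4h_n}.
$$
Conditionally on the past, $\mathbb E\langle z,e\rangle=\|y\|_2$ and $\mathbb E\|\eta\|_2^2=f/2$. Also $\mathbb E\langle\eta,e\rangle^2\le1/2$, because $e\ge0$ and the covariances are non-positive. So the function
$$
g(y)=2\|y\|_1-\|y\|_2\ \ge\ \|y\|_1
$$
has drift at most $-(f-1)/(8h_n)$ in this round. It is non-decreasing in each coordinate, with slope at most $2$, so it rises by at most $2L$ in an irregular round.

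Let $R_n$ be the sum of $1/h_m$ over the regular rounds $m<n$ with $f\ge2$. For every bounded stopping time $\sigma$ we obtain
$$
\mathbb Eg(y(\sigma))+\tfrac18\mathbb ER_\sigma\le2L+2L\,\mathbb EB\le CL^2 .
$$
Therefore $\mathbb ER_\infty\le CL^2$ and $\mathbb P(\sup_mh_m>r)\le CL^2/r$. As $W_2\le R_\infty\sup_mh_m$, for every $A>0$ we have
$$
\mathbb P(W_2>n)\le\frac{CL^2}{A\sqrt n}+\mathbb P(R_\infty>\sqrt n/A).
$$
For fixed $A$ the last term is $o(n^{-1/2})$, since $R_\infty$ is integrable. Taking first $A=1$, and then $A$ arbitrarily large, gives
$$
\mathbb P(W_2>n)\le CL^2n^{-1/2},\qquad\mathbb P(W_2>n)=o(n^{-1/2}). \tag{4.3}
$$
By Markov's inequality, $B$ satisfies the same two estimates.

*Rounds with $f=1$.* These rounds form runs. In each run the only live wall moves as the walk $S$ until it reaches $0$. Let $H$ be the sum of the initial heights of all the runs.

Consider $h_0$ plus the sum of $h_{m+1}-h_m$ over those rounds $m<n$ which belong to no run. This equals the sum of the initial heights of the runs already begun, plus $h_n$ if no run is in progress. It is thus non-negative, and tends to $H$. Its mean is at most $L+L\,\mathbb EB$, since $h$ has no drift in regular rounds. Fatou's lemma gives $\mathbb EH\le CL^2$.

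The live set and $y$ together form a Markov chain. A run ends with the same live set as it began with, and with $y=0$, whatever its duration. Consequently, given the trajectory with each run collapsed to one step, the durations are independent passage times of $S$ from the respective heights to $0$. Their sum is distributed as the passage time from $H$. Thus $\mathbb P(W_1>n)=\mathbb Eq_n(H)$. By (4.2) and dominated convergence,
$$
\sqrt n\,\mathbb P(W_1>n)\le CL^2,\qquad\sqrt n\,\mathbb P(W_1>n)\to\frac{2\,\mathbb EH}{\sqrt\pi}.
$$

Finally, for $0<\delta<1$,
$$
\mathbb P(W_1>n)\le p_n(s)\le\mathbb P(W_1>(1-\delta)n)+\mathbb P(B+W_2>\delta n).
$$
Together with (4.3), this proves both claims, with $\lambda(s)=2\,\mathbb EH/\sqrt\pi$. ∎

*Proof of Theorem 2.2.* (a) The upper bound follows from Proposition 4.2 and (4.1).

For the lower bound, consider the event that
$$
I_0\supseteq\{-3,-1,1,4,6,9,11,13\},\qquad I_1\supseteq\{1,3,7,9\},\qquad I_2\supseteq\{4,6\}.
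$$
It can be forced by making the labels of the listed sites less than $1/2$ in the respective rounds, and those of their neighbours greater than $1/2$. Its probability is therefore bounded below uniformly in $M$.

On this event $\{1,\dots,9\}$ is a block with word $s_0=000010000$. At time $2$ its live sites are $3,\dots,7$, all of them zeros. At time $3$, site $5$ is a wall of height $1$ between the pairs $\{3,4\}$ and $\{6,7\}$. Hence $\mathbb P(\tau_5>n)\ge c\,q_n(1)$. The lower bound follows from (4.2) and translation invariance. The example also shows that $\lambda(s_0)>0$.

(b) Within a round, influence travels only along monotone runs of labels, and $r$ given labels are decreasing with probability $1/r!$. Take any event determined by finitely many of the variables $v_j(m)$. It agrees with an event depending only on the labels in $[-r,r]$, the same on $\mathbb Z$ and on all large cycles, up to a probability which tends to $0$ as $r\to\infty$, uniformly in $M$. Chebyshev's inequality then gives:

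(L) The proportion of the $M$ translates of the event which occur on the cycle converges in probability to the probability of the event on $\mathbb Z$.

By Proposition 4.1, $\nu$ is the number of sites outside $Z_\infty$. By (a), it differs in mean by at most $CMn^{-1/2}$ from the number of sites outside $Z_n$. Applying (L) to the latter and letting $n\to\infty$, we get $\nu/M\to\rho$. Components of $Z_\infty$ have at most two sites, so $\rho\ge1/3$.

Let $A_M(s)$ be the number of blocks with word $s$. Let $\pi(s)$ be the probability on $\mathbb Z$ that such a block starts at $0$. By (L) and (4.1),
$$
A_M(s)/M\to\pi(s)\ \text{ in probability},\qquad\mathbb E\sum_{|s|>L}|s|^2A_M(s)\le CMe^{-cL}.
$$
Take $n+1=\lfloor xM^2\rfloor$. These facts and Proposition 4.2 imply that
$$
\sum_sA_M(s)p_n(s)\to\frac{\lambda}{\sqrt x}\ \text{ in probability},\qquad\text{where }\lambda=\sum_s\pi(s)\lambda(s).
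$$
The constant $\lambda$ is finite by (4.1), and positive because of the word $s_0$.

With probability tending to $1$, all blocks have length at most $C\log M$. So the largest $p_n(s)$ over the blocks tends to $0$ in probability. By conditional independence and bounded convergence,
$$
\mathbb P(\tau\le xM^2)=\mathbb E\prod_s(1-p_n(s))^{A_M(s)}\to e^{-\lambda/\sqrt x}. \tag{4.4}
$$

It remains to count particles. Each component common to $Z_m$ and $Z_\infty$ contains exactly one site of $I_m$. Every site of any other component of either set lies within distance $2$ of a site $i$ with $\tau_i>m$. Hence
$$
\big||I_m|-\nu\big|\le5\,\#\{i:\ \tau_i>m\}.
$$
Summing over $m<n$ and using (a) gives $\mathbb E|t_n-n\nu|\le CM\sqrt n$. Thus $t_{\lfloor xM^2\rfloor}/M^3\to\rho x$ in probability. Since $t_n$ is strictly increasing and the limit in (4.4) is continuous, the claim follows with $\kappa=\lambda\sqrt\rho$. ∎

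## 5 Lattices of dimension at least three

Write a site of $\mathbb Z^d$ as $(x,y,z)$ with $z\in\mathbb Z^{d-2}$, and put $h=\|z\|_1$. We call $(y,h)$ the *class* of the site, and call the site even or odd according to the parity of $x+y+h$.

Let $\Gamma$ consist of the following sites, for $j\in\mathbb Z$:
$$
w_j=(2j,0,0),\quad a_j=(2j+1,0,0),\quad a_j'=(2j+1,-1,0),\quad b_j=(2j,1,0),\quad b_j'=(2j,2,0).
$$
They induce a tree. It consists of the path $\dots,w_j,a_j,w_{j+1},\dots$, a leaf $a_j'$ at each $a_j$, and a branch $w_j,b_j,b_j'$ at each $w_j$. We shall cut this tree off from the rest of the lattice by means of the set
$$
J=\{\text{odd sites with }y=h\ge1\}\ \cup\ \{\text{even sites with }|y-h|\ge2,\ (y,h)\ne(2,0)\}.
$$

**Proposition 5.1.** *The set $J$ is independent, and no site of $\Gamma$ lies in $J$ or is adjacent to $J$. Every site outside $J\cup\Gamma$ has a neighbour in $J$, and a second neighbour in $J\cup\{a_j,b_j,b_j':j\in\mathbb Z\}$.*

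*Proof.* Adjacent sites have opposite parities, and their values of $y-h$ differ by at most $1$. So $J$ is independent. It is disjoint from $\Gamma$ by definition. The even sites $w_j,a_j',b_j'$ have no neighbour with $y=h\ge1$. Each neighbour of the odd sites $a_j,b_j$ has $|y-h|\le1$ or is of class $(2,0)$. This proves the first sentence.

Take a site outside $J\cup\Gamma$. If its class meets $J$, both its neighbours in the $x$-direction lie in $J$. Otherwise there are four cases. We use the fact that $h$ can always be raised by one, as $d\ge3$.

- The site is even, $|y-h|=1$ and $y\ge0$. It has neighbours of classes $(y,y)$ and $(h,h)$. One lies in $J$, and the other lies in $J$ or is some $a_j$.
- The site is odd and $y=h-1$. Its neighbours of classes $(y-1,h)$ and $(y,h+1)$ lie in $J$.
- The site is odd and $y=h+1\ge2$. Its neighbour of class $(y+1,h)$ lies in $J$. A neighbour of class $(y,h-1)$ lies in $J$ or is some $b_j'$.
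- The site is odd and of class $(2,0)$. It is adjacent to a site of $J$ of class $(3,0)$, and to some $b_j'$. ∎

Fix $k\ge2$, and let $\Gamma_k$ be the part of $\Gamma$ with indices $|j|\le k+1$.

**Proposition 5.2.** *Let $X(0)=0$. There is an event $F$ of probability at least $e^{-Ck}$, determined by the labels of rounds $0,\dots,3$ within distance $15$ of $\Gamma_k$, on which the following hold.*

*(i) No neighbour of $\Gamma_k$ outside $\Gamma$ belongs to any $Z_n$, $n\ge4$.*

*(ii) $Z_4$ contains $a_j,a_j'$ for $-k\le j<k$, and $a_j',b_j,b_j'$ for $|j|\le k$. It also contains $a'_{-k-1}$. It contains no $w_j$ with $|j|\le k$.*

*(iii) Almost surely $w_0\in Z_\infty$.*

*Proof.* Consider the deterministic evolution $\bar v$ given by (1.1), with $\bar v(0)=0$ and
$$
\begin{aligned}
\bar I_0&=J\cup\{a_j,b_j:\ j\in\mathbb Z\},\\
\bar I_1=\bar I_2&=J\cup\{b_j':\ j\in\mathbb Z\}\cup\{a_j:\ j\ne k,k+1\}\cup\{a_k',a_{k+1}'\},\\
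\bar I_3&=\bar I_1\cup\{w_{k+1}\}.
\end{aligned}
$$
After round $0$, every $w_j$ has height $2$ and the rest of $\Gamma$ has height $0$. Rounds $1$ and $2$ lower $w_{k+1}$ to $0$, lower no other $w_j$, and keep the rest of $\Gamma$ at $0$. Round $3$ raises $a_k$, $a_{k+1}$ and $b_{k+1}$ to $1$, so that $w_{k+1}$ becomes an isolated zero.

By Proposition 5.1, each $\bar I_n$ is a maximal independent subset of the zero set of $\bar v(n)$. Moreover, a site outside $J\cup\Gamma$ never falls, and rises in round $0$ or round $1$. So all sites of $J$ are isolated zeros of $\bar v(4)$.

Let $F$ be the event that, for $n\le3$ and all $i$ within distance $15$ of $\Gamma_k$, we have $\ell_i(n)<1/2$ exactly when $i\in\bar I_n$. It involves at most $Ck$ labels, which gives the bound on its probability.

On $F$, suppose that $v(n)=\bar v(n)$ within distance $r\le15$ of $\Gamma_k$, where $n\le3$. Each site of $\bar I_n$ within distance $r-1$ is then a zero whose label is less than those of its neighbours, so it lies in $I_n$. By maximality, $I_n$ and $\bar I_n$ agree within distance $r-2$. Hence $v(n+1)=\bar v(n+1)$ within distance $r-3$.

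It follows that $v(4)=\bar v(4)$ within distance $3$ of $\Gamma_k$. This gives (ii). By Proposition 3.1(iii) it also gives (i), and $w_{k+1}\in Z_\infty$.

To prove (iii), note that each leaf $a_j'$ or $b_j'$ listed in (ii) has only one neighbour that can receive particles after time $4$. By (1.1), it stays in the zero set for ever.

Suppose that $w_j\notin Z_\infty$ for some $0\le j\le k$. Its neighbours in $Z_\infty$ are among $a_{j-1},a_j,b_j$. The lattice has no triangles, so each of these that lies in $Z_\infty$ forms a two-site component with its leaf, and contributes $1/2$ to $\mu(w_j)$. Stability forces all three into $Z_\infty$. Then $\{a_j,a_j'\}$ is a component, and so $w_{j+1}\notin Z_\infty$. Thus $w_0\notin Z_\infty$ would imply $w_{k+1}\notin Z_\infty$, which is false. ∎

**Proposition 5.3.** *There is an event $E$ of probability at least $e^{-Ck}$, determined by the labels on $\Gamma_k$ in rounds $n\ge4$, such that $\tau_0>2^{2^{k-1}}$ almost surely on $E\cap F$.*

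*Proof.* Let $\alpha_j(m)$ indicate that $a_j$ has a smaller label than $a_j'$ in round $4+m$. Let $\gamma_j(m)$ indicate the same for $b_j$ and $b_j'$. These are independent fair coins. Put
$$
n_j=2^{2^{k-|j|}}\quad(1\le|j|\le k),\qquad n_0=n_1,\qquad n_{\pm(k+1)}=0 .
$$
For $|j|\le k$ define
$$
Y_j(n)=\sum_{m<n}\Big(\alpha_{j-1}(m)1_{\{m<n_{j-1}\}}+\alpha_j(m)1_{\{m<n_{j+1}\}}+\gamma_j(m)-1\Big).
$$
Let $E_j$ be the event that $Y_j(n)\ge0$ for all $n\le n_j$, and let $E=\bigcap_{|j|\le k}E_j$.

We claim that on $E\cap F$,
$$
v_{w_j}(4+n)\ge1+Y_j(n)\ge1\qquad\text{for }|j|\le k,\ n\le n_j. \tag{5.1}
$$
This holds for $n=0$. Assume it up to time $n$, and let $n<n_j$. Then $w_j$ has stayed outside the zero set since time $4$. By Propositions 5.2 and 3.1(ii), $\{b_j,b_j'\}$ is still a component of $Z_{4+n}$. For the same reason $\{a_j,a_j'\}$ is a component if $n<n_{j+1}$, and $\{a_{j-1},a_{j-1}'\}$ is one if $n<n_{j-1}$. So the next increment of $v_{w_j}$ is at least that of $Y_j$, and (5.1) follows by induction.

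In particular $w_0\notin Z_{4+n_0}$. As $w_0$ is the origin and lies in $Z_\infty$, we get $\tau_0>n_0=2^{2^{k-1}}$.

Next we show that $\mathbb P(E_j)\ge c$ for an absolute constant $c>0$. For $|j|=k$ this is clear, since $n_j=2$. Let $1\le|j|<k$ and $r=\sqrt{n_j}$. The first $r$ steps of $Y_j$ use three coins each, and have mean $1/2$. A walk with such steps stays at or above $n/4$ at all times $n$ with positive probability.

The remaining steps, fewer than $r^2$ in number, use two coins each and are steps of the walk $S$ of Section 4. They never lose more than $r/4$ with probability at least $q_{r^2}(\lfloor r/4\rfloor+1)$. By the central limit theorem this is bounded below in $r$. For $j=0$ all $n_0$ steps use three coins, so the first estimate suffices.

The inequality of Harris (1960) states that increasing events of independent coins are positively correlated. Each $E_j$ is increasing in the coins, so $\mathbb P(E)\ge c^{2k+1}$. ∎

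*Proof of Theorem 2.3.* The events $E$ and $F$ are independent, so
$$
\mathbb P\big(\tau_0>2^{2^{k-1}}\big)\ge\mathbb P(E\cap F)\ge e^{-C_1k},
$$
where $C_1$ depends only on $d$. Given $n\ge3$, take the least $k\ge2$ with $2^{2^{k-1}}\ge n$. Then $k\le C\log\log n$, and the first claim follows.

Apart from Theorem 2.1, the proofs of Propositions 5.2 and 5.3 use the random process only inside a cube of side $4k+40$. They therefore apply in each such cube of a large torus. The torus contains $\lfloor M/(4k+40)\rfloor^d$ disjoint cubes, and the corresponding copies of $E\cap F$ are independent.

Take $k=\lfloor(\log M)/C_1\rfloor$. Each copy has probability at least $1/M$, so at least one occurs with probability tending to $1$. On that event $\tau>2^{2^{k-1}}\ge\exp(M^c)$ for large $M$. ∎

## 6 Appendix

Here we count the limits of $\xi(t)/t$ on a cycle with $M\ge4$ sites, when all initial configurations are allowed. By Theorem 2.1(c), this amounts to counting the possible sets $Z_\infty$.

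Write $0$ for a site of $S$ and $*$ for any other site. The set $S$ is stable exactly when its components have at most two sites and every $*$ is adjacent to an isolated $0$. Cutting the cycle before each isolated $0$ identifies the stable sets with the tilings of the cycle by the words
$$
(0,*),\qquad(0,*,*),\qquad(0,*,0,0,*).
$$
Let $r_M$ be the number of tilings. Distinguishing the tile which covers site $1$, and the position of that site within it, gives
$$
\sum_Mr_Mz^M=\frac{2z^2+3z^3+5z^5}{1-z^2-z^3-z^5}.
$$

By Proposition 4.1 of [SV], the map $\xi\mapsto u$ is invertible if $3\nmid M$. If $3\mid M$, its range consists of the vectors with equal sums over the three residue classes modulo $3$. A rational solution $\xi$ can be scaled and shifted into $\mathbb Z_+^M$ without changing the sites of minimal potential. Hence a stable set is excluded precisely when $3\mid M$ and it contains a whole residue class.

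If such a set contained any further site, it would contain a pair. Every pair lies in a stretch $(*,0,*,0,0,*,0,*)$, which has a $*$ in each residue class. So only the three residue classes themselves are excluded, and the number of limits is
$$
r_M-3\cdot1_{\{3\mid M\}}.
$$
For $M=4,\dots,16$ this gives $2$, $10$, $2$, $14$, $18$, $18$, $42$, $44$, $74$, $104$, $142$, $220$, $290$, in agreement with the tables in [SV].

## References

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56**, 13–20.

Karpelevich, F. I., Malyshev, V. A., and Rybko, A. N. (1995). Stochastic evolution of neural networks. *Markov Process. Related Fields* **1**, 141–161.

Malyshev, V. A., and Turova, T. S. (1997). Gibbs measures on attractors in biological neural networks. *Markov Process. Related Fields* **3**, 443–464.

Menshikov, M., and Shcherbakov, V. (2020). Localisation in a growth model with interaction. Arbitrary graphs. *ALEA Lat. Am. J. Probab. Math. Stat.* **17**, 473–489.

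Penrose, M. D., and Sudbury, A. (2005). Exact and approximate results for deposition and annihilation processes on graphs. *Ann. Appl. Probab.* **15**, 853–889.

Shcherbakov, V. (2023). Probabilistic models motivated by cooperative sequential adsorption. arXiv:2312.13731.

[SV] Shcherbakov, V., and Volkov, S. (2010a). Queueing with neighbours. In *Probability and Mathematical Genetics*, London Math. Soc. Lecture Note Ser. 378, Cambridge University Press. arXiv:0907.1826.

Shcherbakov, V., and Volkov, S. (2010b). Stability of a growth process generated by monomer filling with nearest-neighbour cooperative effects. *Stochastic Process. Appl.* **120**, 926–948. arXiv:0905.0835.
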